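# A parallel splitting ALM with a tuned constant penalty has last-iterate rate $t^{-3/4}$ under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the pointwise convergence theorem for Xu's parallel splitting augmented Lagrangian method for separable convex programming, leaving the iteration and its parameter range unchanged. Whenever a saddle point exists, the squared residual after $t$ steps is $O(\Delta_t^2/t+R^2/t^2)$, in place of $O(R^2/t)$. Here $R$ is the initial distance, and $\Delta_t=O(R)$ is the smaller of the maximal primal and dual errors in the second half of the run. Under Slater's condition, a constant penalty of order $t^{1/4}$ makes the objective error and the constraint violation of the last iterate $O(t^{-3/4})$. The known order for this iterate is $t^{-1/2}$. No choice of constant parameters gives a better worst-case exponent than $3/4$. The upper bound extends to ADMM, and $3/4$ is also the exact exponent for optimally tuned Douglas–Rachford splitting with one Lipschitz function.

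**Keywords:** augmented Lagrangian method, parallel splitting, convex programming, last iterate, convergence rate

## 1 Introduction

Splitting versions of the augmented Lagrangian method (ALM) are standard tools for the problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_m\Big\}.\tag{1.1}$$

As in [17], each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. The Lagrangian $\theta(x)-\langle\lambda,Ax-b\rangle$ is assumed to have a saddle point $(x^*,\lambda^*)$. We write $\theta^*=\theta(x^*)$.

### 1.1 The parallel splitting scheme

Xu's method PSALMM [17] (see also [18]) updates $v^k=(u_1^k,\dots,u_m^k,\lambda^k)$, starting from $u_i^0=A_ix_i^0$. It first solves, in parallel,

$$\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\beta2\Big\|A_ix_i+\sum_{j\ne i}u_j^k-b\Big\|^2+\frac{\tau\beta}2\|A_ix_i-u_i^k\|^2\Big\}.\tag{1.2}$$

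It then makes the correction

$$\begin{aligned}u_i^{k+1}&=u_i^k-\nu\Big\{2(u_i^k-A_i\tilde x_i^k)+\frac{A\tilde x^k-b}{1+\tau}\Big\},\\ \lambda^{k+1}&=\lambda^k-\nu\beta\Big(\sum_ju_j^k+A\tilde x^k-2b\Big).\end{aligned}\tag{1.3}$$

The admissible parameters are $\beta>0$, $\nu\in(0,1)$ and $\tau>(m-4)/4$. The last condition means that $\kappa:=m/(1+\tau)\in(0,4)$. Xu proves convergence, an ergodic $O(1/t)$ rate, and the pointwise estimate

$$\|v^t-v^{t+1}\|_H^2\le\frac{C}{t+1}\|v^0-v^*\|_H^2.\tag{1.4}$$

Here $v^*=(A_1x_1^*,\dots,A_mx_m^*,\lambda^*)$, and the $H$-norm is recalled in (2.4).

### 1.2 Known rates for the last iterate

Estimates of type (1.4) were obtained for ADMM by He and Yuan [10]. They also hold, with $o(1/t)$ on each instance, for proximal Jacobian ADMM [6]. As bounds in terms of the initial distance alone they are sharp, and exact constants are known for the proximal point method [8] and for Douglas–Rachford splitting (DRS) [1].

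Such estimates give the order $t^{-1/2}$ for the objective error and the constraint violation. Davis and Yin [5] proved $o(t^{-1/2})$ for DRS and ADMM. They also gave an example with a Lipschitz function and a fixed step size on which DRS has no better exponent. Related lower bounds for saddle problems appear in [7]. The order $1/t$ is available when one function has a Lipschitz gradient and the step size is restricted; see [14] for sharp bounds. For nonsmooth problems without growth conditions, we know of no last-iterate exponent above $1/2$ for these schemes with constant parameters.

### 1.3 Known results for modified schemes

A rank-two correction removes the need for a proximal term that grows with $m$ [9]. Averaging gives the order $1/t$ for the objective error and the constraint violation. Extrapolation [13] and Halpern anchoring [16] attain this order without averaging, and anchoring is minimax optimal for the KKT residual in the model of [4].

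These results change the iteration or its output, and we do not improve their $1/t$ rate. Our subject is the unmodified last iterate, which is the object of (1.4).

### 1.4 Contributions and outline

We prove three results. Their constants depend only on $\nu$ and $\kappa$.

1. Under the hypotheses of [17], estimate (1.4) improves to
$$\|v^t-v^{t+1}\|_H^2\le C\Big(\frac{\Delta_t^2}{t}+\frac{\|v^0-v^*\|_H^2}{t^2}\Big)$$
(Theorem 4.1). The quantity $\Delta_t$, defined in (4.5), is the *smaller* of a primal and a dual error. It never exceeds $C\|v^0-v^*\|_H$.

2. Assume Slater's condition, and let $D$ and $M$ be the primal and dual scales of Section 2.3. For $\beta\ge M/D$ and $t$ above an explicit threshold independent of $\beta$,
$$|\theta(\tilde x^t)-\theta^*|+M\|A\tilde x^t-b\|\le C\Big(\frac{M^2}{\beta\sqrt t}+\frac{\beta D^2}{t}\Big)$$
(Theorem 4.3). Taking $\beta=t^{1/4}M/D$ reduces the last-iterate complexity from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-4/3})$.

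3. For every $m\ge2$, the exponent $3/4$ is optimal over all admissible $(\beta,\tau,\nu)$, even if they depend on $t$ (Theorem 5.1).

The penalty is constant during a run but is chosen from the iteration budget, as is common in complexity analyses of ALM [12]. Hence there is no conflict with [5]. The upper bounds also apply to ADMM and DRS (Corollary 4.1).

Section 2 reformulates the method, and Section 3 derives the inequality behind our analysis. Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 A variational form of prediction-correction methods

We use a variant of the framework of He and Yuan [11]. It needs only a convex set $\mathcal X$, a convex function $\theta$ on $\mathcal X$, and a saddle point.

Consider sequences $\tilde x^k\in\mathcal X$, $\hat\lambda^k$ and $z^k$, and put $\delta^k=z^k-z^{k+1}$. We require matrices $J_1,J_2,B$ and numbers $\eta\in(0,1]$, $\omega\ge1$ with the following properties for all $j,k\ge0$.

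**(F1)** We have $A\tilde x^k-b=J_2^T\delta^k$ and
$$\theta(x)-\theta(\tilde x^k)\ge\langle\hat\lambda^k,A(x-\tilde x^k)\rangle+\langle\delta^k,J_1(x-\tilde x^k)\rangle\qquad\forall x\in\mathcal X.$$

**(F2)** We have $z^k-B\delta^k=J_1\tilde x^k+J_2\hat\lambda^k$, where $B+B^T\succeq(1+\eta)I$ and $\|B\|\le\omega$.

**(F3)** We have $\|J_2(\hat\lambda^j-\hat\lambda^k)\|\le\omega\|z^j-z^k\|$.

Add (F1) at index $j$ with $x=\tilde x^k$ to (F1) at index $k$ with $x=\tilde x^j$. By (F2), the result is

$$\langle\delta^j-\delta^k,\ z^j-z^k-B(\delta^j-\delta^k)\rangle\ge0.\tag{2.1}$$

In particular, (F1) and (F2) imply

$$\|\delta^j-\delta^k\|\le2\|z^j-z^k\|.\tag{2.2}$$

### 2.2 Representation of PSALMM

Let $E=(I_l,\dots,I_l)$ and $Px=(A_1x_1,\dots,A_mx_m)$, so that $A=EP$. Set

$$r=(1+\tau)\beta,\qquad a=\frac{2\nu}{r},\qquad c=\frac{\nu\beta(4-\kappa)}2.$$

Define

$$\begin{aligned}q^k&=A\tilde x^k-b,& p^k&=r(u^k-P\tilde x^k)+\tfrac\beta2E^Tq^k,\\ \mu^k&=\lambda^k-\tfrac\beta2(Eu^k-b),\qquad&\hat\lambda^k&=\lambda^k-\beta(Eu^k-b)-\tfrac\beta2q^k.\end{aligned}$$

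**Lemma 2.1** *The scheme (1.2)–(1.3) satisfies (F1)–(F3) with*

$$z^k=\Big(\frac{u^k}{\sqrt a},\frac{\mu^k}{\sqrt c}\Big),\qquad J_1x=\Big(\frac{Px}{\sqrt a},0\Big),\qquad J_2\lambda=\Big(0,\frac\lambda{\sqrt c}\Big),\tag{2.3}$$

*and with $\eta=\min\{1,1/\nu-1\}$ and $\omega=1+2/(\nu\sqrt{4-\kappa})$.*

**Proof** The correction (1.3) gives $u^{k+1}=u^k-ap^k$ and

$$\mu^{k+1}-\mu^k=-\nu\beta(Eu^k-b+q^k)+\frac{\nu\beta}2\big\{2(Eu^k-b-q^k)+\kappa q^k\big\}=-cq^k.$$

Thus $\delta^k=(\sqrt a\,p^k,\sqrt c\,q^k)$. The optimality condition of (1.2) is

$$\theta_i(x_i)-\theta_i(\tilde x_i^k)\ge\langle\hat\lambda^k+p_i^k,A_i(x_i-\tilde x_i^k)\rangle\qquad\forall x_i\in\mathcal X_i.$$

Summing over $i$ proves (F1).

Since $EE^T=mI$, the definitions also give

$$u^k-P\tilde x^k=\frac{a}{2\nu}p^k-\frac\beta{2r}E^Tq^k,\qquad\mu^k-\hat\lambda^k=\frac c{2\nu}q^k+\frac\beta{2r}Ep^k.$$

Hence the identity in (F2) holds with

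$$B=\frac1{2\nu}I+\frac{\beta}{2r\sqrt{ac}}\begin{pmatrix}0&-E^T\\E&0\end{pmatrix}.$$

Here $B+B^T=I/\nu$. The skew part has norm $(2\nu)^{-1}\sqrt{\kappa/(4-\kappa)}$, so $\|B\|=1/(\nu\sqrt{4-\kappa})$.

Finally, $J_2\hat\lambda^k$ is the orthogonal projection of $z^k-B\delta^k$ on the second component. Therefore (2.2) gives (F3). □

The matrix in (1.4) is $H=Q(Q+Q^T)^{-1}Q^T$ with $Q=\begin{pmatrix}rI&0\\-E&I/\beta\end{pmatrix}$. A block factorization of $H^{-1}=Q^{-1}+Q^{-T}$ yields

$$\|(u,\lambda)\|_H^2=\nu\Big(\frac{\|u\|^2}a+\frac{\|\lambda-\frac\beta2Eu\|^2}{c}\Big).\tag{2.4}$$

From now on, write

$$z^*=J_1x^*+J_2\lambda^*,\qquad R=\|z^0-z^*\|,\qquad\sigma_k=\|\delta^k\|.$$

For PSALMM, (2.4) gives $\|v^k-v^{k+1}\|_H^2=\nu\sigma_k^2$ and $\|v^0-v^*\|_H^2=\nu R^2$.

The letter $C$ denotes constants that depend only on $\eta$ and $\omega$, or only on $\nu$ and $\kappa$ in statements about PSALMM. They never depend on $\beta$.

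### 2.3 Slater's condition

The following assumption is not needed for Theorems 4.1 and 4.2.

**Assumption 2.1** The vector $b$ lies in the relative interior of $A\mathcal X$, and $x^0\in\mathcal X$.

The first requirement holds whenever a feasible point lies in the relative interior of $\mathcal X$. Put

$$V=\operatorname{span}(A\mathcal X-b),\qquad\|x\|_A^2=m\sum_i\|A_ix_i\|^2.$$

Note that $\|Ax\|\le\|x\|_A$. Adding a vector of $V^\perp$ to a multiplier gives another multiplier, so we choose $\lambda^*$ with $\lambda^0-\lambda^*\in V$.

Under Assumption 2.1 there are numbers $M>0$ and $D\ge\varrho>0$, independent of $\beta,\tau,\nu$, such that

$$\|x^0-x^*\|_A\le D,\qquad\|\lambda^0\|\le M,\qquad\|\lambda^*\|\le M,\tag{2.5}$$

and such that every $e\in V$ with $\|e\|\le1$ admits a point $x\in\mathcal X$ with

$$Ax=b+\varrho e,\qquad\theta(x)\le\theta^*+M\varrho,\qquad\|x-x^*\|_A\le D.\tag{2.6}$$

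Indeed, a small ball around $b$ in $b+V$ lies in the convex hull of the images of finitely many points of $\mathcal X$. Take convex combinations of those points, and choose $M$ and $D$ large enough.

## 3 Algorithm

### 3.1 The prediction step gives a perturbed subgradient inequality

Separate the primal and dual errors by setting

$$\xi^k=J_1(\tilde x^k-x^*),\qquad y^k=J_2(\hat\lambda^k-\lambda^*),\qquad\tilde z^k=\xi^k+y^k=z^k-z^*-B\delta^k.$$

Define

$$\varphi_k=\theta(\tilde x^k)-\theta^*-\langle\lambda^*,A\tilde x^k-b\rangle,\qquad\psi_k=\langle\delta^k,\tilde z^k\rangle-\varphi_k.$$

**Lemma 3.1** *Under (F1) and (F2), we have $\varphi_k\ge0$ and $\psi_k\ge0$. Moreover, for all $j,k\ge0$,*

$$\varphi_k-\varphi_j\ge\langle\delta^j,\tilde z^k-\tilde z^j\rangle+\langle y^j,\delta^k\rangle-\langle y^k,\delta^j\rangle,\tag{3.1}$$

$$\psi_k-\psi_j\ge\langle\delta^j,\tilde z^k-\tilde z^j\rangle+\langle\xi^j,\delta^k\rangle-\langle\xi^k,\delta^j\rangle.\tag{3.2}$$

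**Proof** The saddle point property gives $\varphi_k\ge0$, and (F1) with $x=x^*$ gives $\psi_k\ge0$. At index $j$ with $x=\tilde x^k$, (F1) reads

$$\varphi_k-\varphi_j\ge\langle y^j,\delta^k-\delta^j\rangle+\langle\delta^j,\xi^k-\xi^j\rangle.$$

Substituting $\xi=\tilde z-y$ gives (3.1). To obtain (3.2), interchange $j$ and $k$ in (3.1), add $\langle\delta^k,\tilde z^k\rangle-\langle\delta^j,\tilde z^j\rangle$ to both sides, and substitute $y=\tilde z-\xi$. □

### 3.2 How to choose the penalty parameter?

Without its last two terms, (3.1) is the subgradient inequality of a convex function. For such a function the proximal point method has residual $O(R/t)$ [3]. The two extra terms are controlled by the dual error alone.

A larger $\beta$ reduces the weight of the dual error in (2.3) and increases that of the initial primal error. Theorem 4.3 shows that the following choice balances the two effects.

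**Algorithm 1** PSALMM with a tuned constant penalty

**Input:** $x^0\in\mathcal X$, $\lambda^0$, a budget $t$, $\nu\in(0,1)$, $\tau>(m-4)/4$ and $\beta_0>0$.

1. Set $\beta=\beta_0t^{1/4}$.
2. Perform (1.2)–(1.3) for $k=0,\dots,t$.
3. Return $\tilde x^t$.

Every fixed $\beta_0$ gives the exponent $3/4$. The value $\beta_0=M/D$ minimizes our bound.

## 4 Convergence

Until Section 4.4, we assume only (F1)–(F3) and the existence of a saddle point.

### 4.1 Contraction properties

The first lemma collects consequences of the usual contraction argument [10, 17].

**Lemma 4.1** *The sequences $\|z^k-z^*\|$ and $\sigma_k$ are nonincreasing, and*

$$\sigma_k^2\le\frac{R^2}{\eta(k+1)},\qquad\sum_{k\ge0}\varphi_k\le\frac{R^2}2,\qquad\varphi_k+\psi_k\le R\sigma_k.\tag{4.1}$$

*For all $n\ge0$ and $h\ge1$,*

$$\sum_{k\ge n}\|\delta^{k+h}-\delta^k\|^2\le\frac{h^2\sigma_n^2}\eta.\tag{4.2}$$

**Proof** By (F2), any vectors $z,\delta$ satisfy

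$$2\langle\delta,z-B\delta\rangle\le\|z\|^2-\|z-\delta\|^2-\eta\|\delta\|^2.\tag{4.3}$$

Applying this to (2.1) gives

$$\|z^{j+1}-z^{k+1}\|^2\le\|z^j-z^k\|^2-\eta\|\delta^j-\delta^k\|^2.$$

The case $j=k+1$ shows that $\sigma_k$ is nonincreasing. Summing the case $j=k+h$ over $k\ge n$, and using $\|z^{n+h}-z^n\|\le h\sigma_n$, gives (4.2).

Since $\varphi_k\le\langle\delta^k,\tilde z^k\rangle$, (4.3) also gives

$$2\varphi_k+\eta\sigma_k^2\le\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2.$$

This proves the monotonicity of the distance and, by summation, the first two estimates in (4.1). The third follows from $\langle\delta^k,B\delta^k\rangle\ge0$. □

### 4.2 A two-scale rate in the pointwise sense

We apply (3.1) to iterates that are $T$ steps apart. By (4.2), the increments between them are nearly equal on average. The first term on the right of (3.1) therefore grows with $T$, while the bound on the perturbation does not.

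**Lemma 4.2** *Let $n\ge0$ and $N,T\ge1$ be integers. Suppose that $\|y^k\|\le\Delta$ for all $n\le k\le n+N+T-1$, or that $\|\xi^k\|\le\Delta$ for all these $k$. Then*

$$\sigma_{n+N+T-1}^2\le\sigma_n\Big(\frac RN+\frac{2\Delta}T\Big)+\sigma_n^2\Big(\frac{T^2}{2\eta N}+\frac\omega T\Big).\tag{4.4}$$

**Proof** We treat the first case. The second is identical, with (3.2) in place of (3.1).

Let $n\le k\le n+N-1$ and $j=k+T$. Since $\sigma_{j-h}\ge\sigma_j$,

$$\langle\delta^j,z^k-z^j\rangle=\sum_{h=1}^T\langle\delta^j,\delta^{j-h}\rangle\ge T\sigma_j^2-\frac12\sum_{h=1}^T\|\delta^j-\delta^{j-h}\|^2.$$

We also have $\langle\delta^j,B(\delta^k-\delta^j)\rangle\le\omega\sigma_n^2$. Hence (3.1) yields

$$T\sigma_{k+T}^2\le\varphi_k-\varphi_{k+T}+\frac12\sum_{h=1}^T\|\delta^{k+T}-\delta^{k+T-h}\|^2+\omega\sigma_n^2+2\Delta\sigma_n.$$

Sum over $k$. By (4.1), the differences of $\varphi$ contribute

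$$\sum_{i=0}^{T-1}(\varphi_{n+i}-\varphi_{n+N+i})\le TR\sigma_n.$$

By (4.2), the double sum contributes at most $T^3\sigma_n^2/(2\eta)$. The left side is at least $NT\sigma_{n+N+T-1}^2$. Dividing by $NT$ proves (4.4). □

For $t\ge1$, define

$$\Delta_t^x=\max_{\lfloor t/2\rfloor\le k\le t}\|\xi^k\|,\qquad\Delta_t^\lambda=\max_{\lfloor t/2\rfloor\le k\le t}\|y^k\|,\qquad\Delta_t=\min\{\Delta_t^x,\Delta_t^\lambda\}.\tag{4.5}$$

**Theorem 4.1** *For every $t\ge1$,*

$$\sigma_t\le C\Big(\frac{\Delta_t}{\sqrt t}+\frac Rt\Big).$$

*In particular, for all admissible parameters, PSALMM satisfies*

$$\|v^t-v^{t+1}\|_H^2\le C\Big(\frac{\Delta_t^2}t+\frac{\|v^0-v^*\|_H^2}{t^2}\Big).$$

**Proof** First suppose that one of the sequences $\|y^k\|$, $\|\xi^k\|$ is at most $\Delta$ on the whole range $0\le k\le t$. Put

$$g(k)=\frac\Delta{\sqrt k}+\frac Rk,\qquad\gamma=\frac{\sqrt\eta}{32},\qquad k_0=\Big(\frac{64\omega}\gamma\Big)^2,\qquad C_0=\sqrt{\frac{k_0}\eta}.$$

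We prove by induction that $\sigma_k\le C_0g(k)$ for $1\le k\le t$.

If $k\le k_0$, then (4.1) gives $\sigma_k\le R/\sqrt{\eta k}\le C_0R/k$.

If $k>k_0$, take $n=N=\lceil k/4\rceil$ and $T=\lceil\gamma\sqrt k\rceil$. Then $T\le2\gamma\sqrt k$ and $n+N+T-1\le k$. Moreover,

$$\frac RN+\frac{2\Delta}T\le\frac2\gamma g(k),\qquad\frac{T^2}{2\eta N}+\frac\omega T\le\frac1{128}+\frac1{64}\le\frac1{32}.$$

The induction hypothesis gives $\sigma_n\le C_0g(n)\le4C_0g(k)$. Since $C_0\ge16/\gamma$, Lemma 4.2 implies

$$\sigma_k^2\le\Big(\frac{8C_0}\gamma+\frac{C_0^2}2\Big)g(k)^2\le C_0^2g(k)^2.$$

This completes the induction.

Now apply this result to the sequence started at $t_0=\lfloor t/2\rfloor$, whose initial distance is at most $R$. We obtain

$$\sigma_k\le C_0\Big(\frac{\Delta_t}{\sqrt{k-t_0}}+\frac R{k-t_0}\Big),\qquad t_0<k\le t.\tag{4.6}$$

Taking $k=t$ proves the theorem. □

For PSALMM, $\xi^k$ and $y^k$ are orthogonal, so $\Delta_t\le\max_k\|\tilde z^k\|\le CR$. Thus Theorem 4.1 contains (1.4), up to the constant. If $\mathcal X$ is bounded, then $\Delta_t\le\operatorname{diam}(J_1\mathcal X)$, and the initial multiplier enters the squared residual only at order $1/t^2$.

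### 4.3 The objective value at the last iterate

By (4.1), the average of the $\varphi_k$ is $O(R^2/t)$. To pass to the last iterate, we compare averages over trailing windows, following Shamir and Zhang [15]. A direct use of their device would lose a factor $\log t$. We avoid this by summing the antisymmetric term of (3.1) by parts.

**Lemma 4.3** *Let $1\le N\le t$ and $\sigma=\sigma_{t-N}$. Suppose that $\|y^k\|\le\Delta$ for $t-N\le k\le t$. Then*

$$\varphi_t\le\frac{R^2/2+4\Delta R}{N+1}+67\omega\sigma\Delta+\omega^2\sigma^2.$$

**Proof** Put $\varphi_k'=\varphi_k-\langle y^t,\delta^k\rangle$. Then (3.1) holds for $\varphi'$, with each $y^k$ replaced by $y^k-y^t$. Also $|\varphi_k'-\varphi_k|\le\sigma\Delta$ for $t-N\le k\le t$.

For $0\le h\le N$, define

$$d_h=z^{t-h}-z^{t+1},\qquad Y_h=\sum_{i=0}^h(y^{t-i}-y^t),\qquad\epsilon_h=\min\{2\Delta,\omega\sigma h\}.$$

By (F3), $\|y^{t-h}-y^t\|\le\epsilon_h$, and so $\|Y_h\|\le h\epsilon_h$.

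Fix $1\le h\le N$ and $k=t-h$. Summing (4.3) with $z=z^j-z^k$ and $\delta=\delta^j$ gives

$$\sum_{j=k}^t\langle\delta^j,\tilde z^j-\tilde z^k\rangle\le-\frac12\|d_h\|^2+\langle d_h,B\delta^k\rangle.$$

Since $\delta^k=d_h-d_{h-1}$, summing (3.1) over $j$ yields

$$\sum_{j=k}^t(\varphi_j'-\varphi_k')\le-\frac12\|d_h\|^2+(\omega\sigma+\epsilon_h)\|d_h\|-\langle Y_h,d_h-d_{h-1}\rangle.\tag{4.7}$$

Let $S_h$ be the average of $\varphi_{t-h}',\dots,\varphi_t'$, and let $w_h=1/(h(h+1))$. The left side of (4.7), multiplied by $w_h$, equals $S_{h-1}-S_h$. These terms sum to $\varphi_t'-S_N$.

For the last term of (4.7), summation by parts gives

$$-\sum_{h=1}^Nw_h\langle Y_h,d_h-d_{h-1}\rangle=w_1\langle Y_1,d_0\rangle-w_N\langle Y_N,d_N\rangle+\sum_{h=1}^{N-1}\langle w_{h+1}Y_{h+1}-w_hY_h,d_h\rangle.$$

Since $\|d_0\|\le\sigma$ and $\|d_N\|\le2R$, the two boundary terms are at most $\sigma\Delta$ and $4\Delta R/(N+1)$. Using $w_{h+1}=w_hh/(h+2)$ and $\epsilon_{h+1}\le\epsilon_h(h+1)/h$, we find

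$$\|w_{h+1}Y_{h+1}-w_hY_h\|\le w_{h+1}\epsilon_{h+1}+(w_h-w_{h+1})h\epsilon_h\le3w_h\epsilon_h.$$

Consequently,

$$\varphi_t'-S_N\le\sigma\Delta+\frac{4\Delta R}{N+1}+\sum_{h=1}^Nw_h\Big\{-\frac12\|d_h\|^2+(\omega\sigma+4\epsilon_h)\|d_h\|\Big\}.$$

Each expression in braces is at most $\omega^2\sigma^2+16\epsilon_h^2$, and $\sum_hw_h\le1$.

If $\sigma\Delta>0$, splitting the next sum at $h_0=2\Delta/(\omega\sigma)$ gives

$$\sum_{h}w_h\epsilon_h^2\le h_0\omega^2\sigma^2+\frac{4\Delta^2}{h_0}=4\omega\sigma\Delta.$$

If $\sigma\Delta=0$, this sum vanishes.

Finally, $\varphi_t\le\varphi_t'+\sigma\Delta$, and (4.1) gives $S_N\le R^2/(2(N+1))+\sigma\Delta$. Adding these estimates proves the lemma. □

**Theorem 4.2** *For every $t\ge1$,*

$$0\le\theta(\tilde x^t)-\theta^*-\langle\lambda^*,A\tilde x^t-b\rangle\le C\Big(\frac{(\Delta_t^\lambda)^2}{\sqrt t}+\frac{R^2}t\Big).$$

**Proof** For $t<4$, use $\varphi_t\le R^2/2$. For $t\ge4$, take $N=\lfloor t/4\rfloor$ and $\Delta=\Delta_t^\lambda$. Since $t-N-\lfloor t/2\rfloor\ge t/4$, estimate (4.6) gives $\sigma_{t-N}\le C(\Delta/\sqrt t+R/t)$. Insert this in Lemma 4.3 and use $2\Delta R\le\Delta^2+R^2$. □

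### 4.4 The $O(t^{-3/4})$ rate under Slater's condition

With $M$ as in Section 2.3, we measure the error by

$$\mathcal E_t=|\theta(\tilde x^t)-\theta^*|+M\|A\tilde x^t-b\|.$$

**Theorem 4.3** *Let Assumption 2.1 hold, and let $M,D,\varrho$ be as in (2.5)–(2.6). Run PSALMM with $\nu\in(0,1)$, $\tau>(m-4)/4$ and $\beta\ge M/D$. Then, for $t\ge\max\{2,(D/\varrho)^4\}$,*

$$\|v^t-v^{t+1}\|_H^2\le C\Big(\frac{M^2}{\beta t}+\frac{\beta D^2}{t^2}\Big),\tag{4.8}$$

$$\mathcal E_t\le C\Big(\frac{M^2}{\beta\sqrt t}+\frac{\beta D^2}t\Big).\tag{4.9}$$

*In particular, the choice $\beta=t^{1/4}M/D$ gives $\mathcal E_t\le CMD\,t^{-3/4}$.*

**Proof** From (2.3) and (2.5),

$$\|J_1x\|^2=\frac{\beta}{2\nu\kappa}\|x\|_A^2,\qquad\|\mu^0-\lambda^*\|\le2M+\frac{\beta D}2\le3\beta D.$$

Hence $R\le C\sqrt\beta D$.

We next bound the dual error. Let $\Pi$ be the orthogonal projector on $V$. Choose $e\in V$ with $\|e\|\le1$ and $\langle\hat\lambda^k-\lambda^*,e\rangle=\|\Pi(\hat\lambda^k-\lambda^*)\|$. Inserting the point $x$ of (2.6) in (F1) and rearranging, we obtain

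$$\begin{aligned}\varrho\|\Pi(\hat\lambda^k-\lambda^*)\|&\le\theta(x)-\theta^*-\varrho\langle\lambda^*,e\rangle+\psi_k+\langle\delta^k,J_1(x^*-x)\rangle\\&\le2M\varrho+C\sqrt\beta D\,\sigma_k.\end{aligned}$$

The second line uses $\psi_k\le R\sigma_k$.

The vectors $\lambda^0-\lambda^*$, $Ax^0-b$ and $q^k$ lie in $V$, so $\mu^k-\lambda^*\in V$ for all $k$. By (F2),

$$\|(I-\Pi)(\hat\lambda^k-\lambda^*)\|\le\|\hat\lambda^k-\mu^k\|\le\sqrt c\,\omega\sigma_k.$$

With $\chi=D/\varrho\ge1$, these two bounds give

$$\|y^k\|\le C\Big(\frac M{\sqrt\beta}+\chi\sigma_k\Big).\tag{4.10}$$

We use (4.10) twice. First, together with (4.1), it gives $\Delta_k^\lambda\le C(M/\sqrt\beta+\chi\sqrt\beta D/\sqrt k)$ for $k\ge1$. Theorem 4.1 then yields

$$\sigma_k\le C\Big(\frac M{\sqrt{\beta k}}+\frac{\chi\sqrt\beta D}k\Big).$$

Second, insert this bound in (4.10) for $\lfloor t/2\rfloor\le k\le t$. Since $k\ge t/3$ and $\chi\le\chi^2\le\sqrt t$, we get

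$$\Delta_t^\lambda\le C\Big(\frac M{\sqrt\beta}+\frac{\sqrt\beta D}{\sqrt t}\Big).$$

Theorems 4.1 and 4.2 now give

$$\sigma_t\le C\Big(\frac M{\sqrt{\beta t}}+\frac{\sqrt\beta D}t\Big),\qquad\varphi_t\le C\Big(\frac{M^2}{\beta\sqrt t}+\frac{\beta D^2}t\Big).$$

The first estimate proves (4.8). For (4.9), use $\mathcal E_t\le\varphi_t+2M\|q^t\|$, $\|q^t\|\le\sigma_t/\sqrt c$ and $MD\le\beta D^2$. □

For $\beta\ge\sqrt t\,M/D$, the right side of (4.8) is at most $C\beta D^2/t^2$. For the same run, (1.4) gives only $C\beta D^2/t$.

### 4.5 Consequences for ADMM and DRS

For $m=2$, ADMM minimizes the augmented Lagrangian first in $x_1$ and then in $x_2$, and sets $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b)$. After each iteration,

$$x_2^k\in\arg\min\{\theta_2(x_2)-\langle\lambda^k,A_2x_2\rangle\mid x_2\in\mathcal X_2\}.\tag{4.11}$$

DRS for minimizing $f+g$ is

$$x_2^k=\operatorname{prox}_{f/\beta}(\zeta^k),\qquad x_1^{k+1}=\operatorname{prox}_{g/\beta}(2x_2^k-\zeta^k),\qquad\zeta^{k+1}=\zeta^k+x_1^{k+1}-x_2^k.$$

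**Corollary 4.1** *The following statements hold with absolute constants.*

(a) *Let Assumption 2.1 hold, and start ADMM from a point satisfying (4.11). For $\beta$ and $t$ as in Theorem 4.3, the pair $\tilde x^t=(x_1^{t+1},x_2^t)$ satisfies (4.9).*

(b) *Let $f$ be convex and $M$-Lipschitz, and let $g$ be closed, proper and convex. Suppose that $f+g$ has a minimizer $x^*$ with $\|\zeta^0-x^*\|\le D$. Then, for all $\beta>0$ and $t\ge1$, DRS satisfies*

$$(f+g)(x_1^{t+1})-(f+g)(x^*)\le C\Big(\frac{M^2}{\beta\sqrt t}+\frac{\beta D^2}t\Big).$$

**Proof** (a) Put $q^k=A\tilde x^k-b$ and $\hat\lambda^k=\lambda^k-\beta q^k$. Take

$$z^k=\sqrt\beta A_2x_2^k+\frac{\lambda^k}{\sqrt\beta},\qquad J_1x=\sqrt\beta A_2x_2,\qquad J_2=\frac I{\sqrt\beta}.$$

Then $\delta^k=\sqrt\beta q^k$, and (F2) holds with $B=I$ and $\eta=1$. The optimality condition for $x_1^{k+1}$ and (4.11) give (F1).

Condition (4.11) also implies $\langle\lambda^j-\lambda^k,A_2(x_2^j-x_2^k)\rangle\ge0$. Hence $\|\lambda^j-\lambda^k\|/\sqrt\beta\le\|z^j-z^k\|$. Together with (2.2), this gives (F3) with $\omega=3$.

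Finally, $\hat\lambda^k-\lambda^*\in V$, $\|J_1x\|\le\sqrt\beta\|x\|_A$ and $R\le3\sqrt\beta D$. The proof of Theorem 4.3 therefore applies with $c=\beta$.

(b) DRS is ADMM with $\theta_1=g$ on $\mathcal X_1=\operatorname{dom}g$, $\theta_2=f$, $A_1=-I$, $A_2=I$, $b=0$ and $\lambda^k=\beta(\zeta^k-x_2^k)\in\partial f(x_2^k)$. The subdifferential sum rule provides a multiplier $\lambda^*\in\partial f(x^*)$. Thus

$$R\le\sqrt\beta D+\frac M{\sqrt\beta},\qquad\|y^k\|\le\frac{2M}{\sqrt\beta}+\sigma_k,\qquad\Delta_t^\lambda\le C\Big(\frac M{\sqrt\beta}+\frac R{\sqrt t}\Big).$$

The objective error is at most $\varphi_t+2M\sigma_t/\sqrt\beta$. Apply Theorems 4.1 and 4.2, and use $2MR/\sqrt\beta\le M^2/\beta+R^2$. □

## 5 Worst-case examples

### 5.1 Test models

Let $m\ge2$, $l=3$, $A_i=I$, $\mathcal X_i=\mathbb R^3$ and $b=0$. Put

$$e_0=(0,0,1),\qquad e_i=\Big(\cos\frac{2\pi i}m,\ \sin\frac{2\pi i}m,\ 0\Big)\quad(1\le i\le m).$$

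Note that $\sum_{i=1}^me_i=0$. We use two objectives.

- **Model I:** $\theta_i(x_i)=h\|x_i\|$, where $0<h\le1$.
- **Model II:** $\theta_i$ is the distance to the line $\mathbb R(\bar se_i+se_0)$, where $0<s\le1/2$ and $\bar s=\sqrt{1-s^2}$.

Model II adapts the classical example of nearly parallel lines [2, 5].

Both models have the saddle point $(0,0)$. Taking $x_i=e/m$ in (2.6) shows that $M=D=\varrho=1$ are valid constants whenever $\|x^0\|_A\le1$ and $\|\lambda^0\|\le1$. The predictor is uniquely determined by

$$g_i^k:=\lambda^k-\beta Eu^k+r(u_i^k-\tilde x_i^k)\in\partial\theta_i(\tilde x_i^k).\tag{5.1}$$

### 5.2 Lower bounds

**Theorem 5.1** *Let $m\ge2$ and $t\ge1$. Let $(\beta,\tau,\nu)$ be admissible, and put $\rho=\beta/\kappa$. There are an instance and a starting point satisfying Assumption 2.1, with $M=D=\varrho=1$, for which*

$$\mathcal E_t\ge\max\Big\{\min\Big\{\frac12,\frac\rho{12t}\Big\},\ \frac{\min\{1,1/\rho\}}{7\sqrt t}\Big\}\ge\frac{t^{-3/4}}{12}.$$

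**Proof** In Model I, take $h=\min\{1,\rho/(6t)\}$, $u_i^0=e_i/m$ and $\lambda^0=0$. Induction in (5.1) and (1.3) gives, for $k\le t$,

$$\lambda^k=0,\qquad u_i^k=\Big(1-\frac{2\nu kh}\rho\Big)\frac{e_i}m,\qquad\tilde x_i^k=\Big(1-\frac{(2\nu k+1)h}\rho\Big)\frac{e_i}m.$$

Thus $\theta(\tilde x^t)\ge h/2$, which is the first bound.

In Model II, take $s=1/(2\sqrt t)$ and put $\vartheta=\kappa(4-\kappa)/4\in(0,1]$. Let $w$ be the root with positive imaginary part of

$$w^2+2\vartheta s^2w+\vartheta s^2=0.\tag{5.2}$$

Then $|w|^2=-\operatorname{Re}w=\vartheta s^2$. It follows that

$$|1+w|\ge\bar s,\qquad|1+2\nu w|^2=1-4\nu(1-\nu)\vartheta s^2\in[1-s^2,1].$$

Define

$$\alpha_1=\frac{\bar s}{1+w},\qquad\alpha_0=\frac{(1-\kappa/2)s}{1+w},\qquad\ell=-\frac{s(\vartheta+\kappa w/2)}{w(1+w)},\qquad G=\frac{\bar sw}{s(1+w)}.$$

These numbers satisfy $|\alpha_1|,|\alpha_0|,|G|\le1$ and $|\ell|\le(1+2s)/\bar s\le3$.

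For $K_0\in\mathbb C$, put $K_k=K_0(1+2\nu w)^k$ and consider

$$\begin{aligned}u_i^k&=\tfrac1m\operatorname{Re}\{K_k(\alpha_1e_i+\alpha_0e_0)\},\qquad&\lambda^k&=\rho\operatorname{Re}(K_k\ell)\,e_0,\\\tilde x_i^k&=\tfrac1m\operatorname{Re}(K_k)\,(\bar se_i+se_0),&g_i^k&=\rho\operatorname{Re}(K_kG)\,(-se_i+\bar se_0).\end{aligned}$$

These sequences satisfy (1.3) and the equality in (5.1), provided that

$$\begin{gathered}(1+w)\alpha_1=\bar s,\qquad(1+w)\alpha_0=(1-\kappa/2)s,\qquad w\ell=-\tfrac\kappa2(\alpha_0+s),\\ sG=\bar s-\alpha_1,\qquad\bar sG=\ell+(1-\kappa)\alpha_0-s.\end{gathered}$$

The first four identities follow from the definitions. The fifth, multiplied by $sw(1+w)$, is (5.2).

Choose $|K_0|=\frac13\min\{1,1/\rho\}$. Then $\|x^0\|_A\le1$ and $\|\lambda^0\|\le1$. Each $g_i^k$ has norm at most one and is orthogonal to the $i$th line, so it belongs to $\partial\theta_i(\tilde x_i^k)$. The displayed sequences are therefore the iterates of PSALMM.

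Choose the argument of $K_0$ so that $K_t$ is real. Since $(1-s^2)^t\ge3/4$,

$$\|A\tilde x^t-b\|=s|K_t|\ge\frac{\sqrt3}{12}\cdot\frac{\min\{1,1/\rho\}}{\sqrt t}.$$

This gives the second bound. For the last inequality of the theorem, use Model I if $\rho\ge t^{1/4}$ and Model II otherwise. □

Thus, for fixed $\nu$ and $\kappa$, estimate (4.9) is sharp up to a constant throughout the range $1\le\beta\le t$ when $M=D=\varrho=1$.

**Proposition 5.1** *For every $\beta>0$ and $t\ge1$, some instance of Corollary 4.1(b) with $M=D=1$ has objective error at least $t^{-3/4}/12$.*

**Proof** If $\beta\ge t^{1/4}$, take $f=h|\cdot|$ on $\mathbb R$, $g=0$, $\zeta^0=1$ and $h=\min\{1,\beta/(6t)\}$. Then $x_1^{t+1}=1-(t+2)h/\beta\ge1/2$, and the error is at least $h/2$.

If $\beta<t^{1/4}$, take two lines $U,W\subset\mathbb R^2$ through the origin whose angle has sine $s=1/(2\sqrt t)$. Let $f=\operatorname{dist}(\cdot,U)$, let $g$ be the indicator of $W$, and let $\|\zeta^0\|=t^{-1/4}$.

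On the ball of radius $1/\beta$, the map $\operatorname{prox}_{f/\beta}$ is the projection on $U$. Each DRS step is therefore a fixed rotation multiplied by $\bar s$. Choose the direction of $\zeta^0$ so that the reflection of $\zeta^t$ in $U$ lies on $W$. The error then equals $s\bar s^{\,t}t^{-1/4}\ge\frac{\sqrt3}4t^{-3/4}$. □

**Remark 5.1** The bounds (2.5) alone cannot give an exponent above $1/2$ by tuning $\beta$. To see this, fix $\nu$ and $\tau$, let $\theta_i=0$, and let $\mathcal X_i$ be the lines of Model II. The sequences in the proof of Theorem 5.1 are then iterates for every $K_0$.

As $s\to0$, we have $\arg(1+2\nu w)=2\nu\sqrt\vartheta s+O(s^2)$, while $\ell$ has a nonzero limit. So, as $s$ ranges over $[1/(4\sqrt t),1/(2\sqrt t)]$, the argument of $(1+2\nu w)^t/\ell$ changes by more than $2\pi$ once $t$ is large.

We can therefore choose $s$ and $K_0$ with $|K_0|=1/2$, $\operatorname{Re}(K_0\ell)=0$ and $K_t$ real. Then $\lambda^0=\lambda^*=0$ and $\|x^0\|_A\le1$, but $\|A\tilde x^t-b\|\ge1/(10\sqrt t)$ for every $\beta$. Some quantitative regularity, such as (2.6), is thus necessary for Theorem 4.3.

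## 6 Conclusions

In the pointwise estimate for PSALMM, the term of order $1/t$ involves only the smaller of the primal and dual errors, and the remaining term has order $1/t^2$. Slater's condition controls the dual error. Under that condition, a constant penalty of order $t^{1/4}$ gives the last iterate an objective error and a constraint violation of order $t^{-3/4}$. This exponent is the best possible for constant parameters. We have not tried to optimize the numerical constants.
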